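# An Infinite-Order Algorithmic Phase Transition in Sparse Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Gaussian measurements, mean-field theory describes the failure of Basis Pursuit as a second-order transition, with exponents set by the small entries of the signal. We show how far this behavior can be improved by changing the measurement matrix. We use the incidence matrix of a random $d$-regular graph, $d\ge3$, and take the dimension to infinity first. The signal has iid entries, nonzero with probability $\rho$. The law of the nonzero entries is symmetric, has exponential tails, and has at most power-law mass near zero. We prove that at distance $\varepsilon$ past the threshold $\rho_c$, the mean squared error (MSE) of every noiseless minimizer is $\exp(-A_d/\sqrt\varepsilon)$ up to powers of $\varepsilon$, where $A_d$ is explicit and depends only on $d$. The transition therefore has no finite critical exponent. At $\rho_c$, with a small penalty weight $\lambda>0$ and Gaussian noise of standard deviation $\sigma\le\lambda$, the MSE is at most $\lambda^2$ times a power of $\log(1/\lambda)$. No matrix of bounded norm improves the power $\lambda^2$ at $\sigma=0$. If the nonzero entries have a density, no such matrix and no estimator improves the power $\sigma^2$ obtained at $\lambda=\sigma$.

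## 1 Introduction

A sparse vector $\mathbf x_0\in\mathbb R^N$ can often be recovered from $M<N$ linear measurements by minimizing the $\ell_1$ norm. For large random matrices, success and failure are separated by a curve in the plane of the sampling ratio $\alpha=M/N$ and the density $\rho$ of nonzero entries [2]. On the good side of this curve, small noise produces a proportionally small error [3,4].

Ramezanali, Mitra and Sengupta [1] studied the curve itself as a critical point. They used mean-field equations for Gaussian matrices. Suppose that the nonzero entries have density proportional to $|x|^\gamma$ near the origin, with $\gamma>-1$. They find that the MSE of Basis Pursuit grows as $(\alpha_c-\alpha)^{2/(1+\gamma)}$ past the transition. On the curve it scales as $\sigma^{4/(3+\gamma)}$ with the noise and as $\lambda^{4/(3+\gamma)}$ with the penalty weight. If the nonzero entries are bounded away from zero, all three laws become inverse logarithms. They propose to classify reconstruction problems by these exponents.

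We ask how much the exponents can improve when the algorithm and the signal law are kept and only the matrix is changed. We find an ensemble, with two nonzero entries per column, in which all three take their extreme values. Past the threshold, the error vanishes faster than every power of the distance to it. On the threshold, the response to the penalty, and to noise with a tuned penalty, is linear up to logarithms. These exponents are the formal limit $\gamma\downarrow-1$ of those in [1], but they hold for Gaussian nonzero entries and for gapped ones alike.

Recovery from incidence matrices was studied by Zhao et al. [5], who gave conditions for exact recovery in terms of the cycles of the graph. Our threshold is not new in substance. With crossover probability $\rho/2$, it is the value that Decreusefond and Zémor obtained for cycle codes [6]; see [7] for the link between decoding and Basis Pursuit. Our contribution is the behavior at and near the threshold.

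Essential singularities are known in two related problems. For planted matching, Semerjian, Sicuro and Zdeborová predicted one by the cavity method [8]. Ding, Wu, Xu and Yang [9] then proved, for exponential weights, that the optimal error lies between $e^{-C/\sqrt\varepsilon}$ and $C\varepsilon^{-3}e^{-2\pi/\sqrt\varepsilon}$. Ding and Goswami [10] proved bounds of the same form for percolation of averages. In both theorems the constants in the two exponents are not shown to agree. In our model they agree, and the two bounds differ only by a polynomial factor. We know of no earlier infinite-order transition for Basis Pursuit.

As in those works, the mechanism is a branching random walk confined to a strip [11,12]. We also borrow the use of local optimality certificates [13], and the idea of building a fractional solution on the limiting tree and then repairing it [14,15]. The squared error needs a further argument, because an optimal solution could concentrate a large error on a few coordinates. We exclude this by controlling the level sets of the dual solution.

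## 2 Notation and Outline

We write $\|\cdot\|_r$ for the $\ell_r$ norm and $\|\mathbf v\|_{(r)}=N^{-1/r}\|\mathbf v\|_r$. "With high probability" (whp) means with probability tending to one as $N\to\infty$, with all other parameters fixed. Minimizers need not be unique, and our bounds hold for all of them simultaneously.

Positive constants $c,C$ may change from line to line. For $\rho$ near $\rho_c$ they depend only on $d$ and the law $\pi_0$ defined below. Elsewhere they may also depend on $\rho$.

Section 3 describes the model and rewrites the error as a flow. Section 4 states the results, and Section 5 proves them. Two estimates on the random graph are proved in the appendices.

## 3 Problem Formulation and Methods

### 3.1 The ensemble

Fix $d\ge3$ and put $q=d-1$. Let $G$ be a uniformly random simple $d$-regular graph on $M$ vertices. It has $N=dM/2$ edges, so $\alpha=2/d$. Orient the edges arbitrarily. The column of $\mathbf H$ indexed by an edge has $+1$ at its head, $-1$ at its tail, and zeros elsewhere.

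The entries of $\mathbf x_0$ are iid with law $\rho\pi_0+(1-\rho)\delta_0$, where $0<\rho<1$. We assume throughout that

$$
\pi_0\text{ is symmetric},\qquad \int e^{c|x|}\,d\pi_0<\infty,\qquad \pi_0([-t,t])\le Ct^{c}\quad(t>0). \tag{A}
$$

This includes the Gaussian law. It also includes both families of [1] whenever they are symmetric with exponential tails.

The data are $\mathbf y=\mathbf H\mathbf x_0+\boldsymbol\zeta$, with iid $\mathcal N(0,\sigma^2)$ noise. The graph, signal and noise are independent. We study

$$
\hat{\mathbf x}\in\operatorname{argmin}\{\|\mathbf x\|_1:\ \mathbf H\mathbf x=\mathbf H\mathbf x_0\} \tag{BP}
$$

and, for $\lambda>0$,

$$
\hat{\mathbf x}\in\operatorname{argmin}\ \tfrac12\|\mathbf y-\mathbf H\mathbf x\|_2^2+\lambda\|\mathbf x\|_1. \tag{BP$_\lambda$}
$$

The error is $\mathbf u=\hat{\mathbf x}-\mathbf x_0$, and $\mathrm{MSE}=\|\mathbf u\|_{(2)}^2$.

### 3.2 The error as a flow

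Each edge gives two *arcs*, one in each direction. An arc $a$ runs from $a^-$ to $a^+$. We write $a\to b$ if $b^-=a^+$ and $b$ is not the reverse of $a$. A *walk* is a sequence $a_1\to a_2\to\cdots$.

For a vector $\mathbf x$ on the edges, $x(a)$ is its value in the direction of $a$. Thus $(\mathbf H\mathbf x)_i$ is the net flow into vertex $i$.

Put $s(a)=-1$ if $x_0(a)<0$, and call such an arc *negative*. Otherwise put $s(a)=1$. Along a walk with distinct edges these signs are iid, and each equals $-1$ with probability $p=\rho/2$. Given the signs, the nonzero magnitudes are iid. Define

$$
\kappa=\sqrt{\frac{1-p}{p}},\qquad \Lambda=2q\sqrt{p(1-p)},\qquad\text{so that}\qquad qp=\frac{\Lambda}{2\kappa},\quad q(1-p)=\frac{\Lambda\kappa}{2}. \tag{1}
$$

In both problems, optimality gives a *potential* $\mathbf z$ on the vertices with $\mathbf H^T\mathbf z\in\partial\|\hat{\mathbf x}\|_1$. Equivalently,

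$$
|z(a^+)-z(a^-)|\le1\ \text{ for all }a,\qquad z(a^+)-z(a^-)=1\ \text{ if }\hat x(a)>0. \tag{2}
$$

For (BP) we take $\mathbf z$ integer valued, as we may because $\mathbf H$ is totally unimodular. For (BP$_\lambda$) we take $\mathbf z=(\mathbf y-\mathbf H\hat{\mathbf x})/\lambda$.

Let $f(a)=\max(u(a),0)$ be the error flow. On a negative arc, call the first $|x_0(a)|$ units of flow *cheap* and give them price $-1$. All other flow has price $+1$. The total price is then $\|\hat{\mathbf x}\|_1-\|\mathbf x_0\|_1$.

Treat the two kinds of flow as parallel arcs, and decompose $f$ into simple cycles and simple paths $P$ with weights $\mathrm{wt}(P)>0$. The paths run from vertices with $(\mathbf H\mathbf u)_i<0$ to vertices with $(\mathbf H\mathbf u)_i>0$. The total weight of the paths with an endpoint at $i$ is $|(\mathbf H\mathbf u)_i|$. For (BP) there are only cycles. Each $P$ is a walk, since at most one arc of each edge carries flow.

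Flow of price $+1$ on $a$ forces $\hat x(a)>0$. Hence, by (2), every step of every $P$ satisfies

$$
s(a)\le\text{price of the step}\le z(a^+)-z(a^-). \tag{3}
$$

Write $|P|$ for the length of $P$ and $\mathrm{pr}(P)$ for the sum of its prices. By (3), cycles have $\mathrm{pr}(P)\le0$.

### 3.3 Properties of the graph

We use three known facts about $G$, each of which holds whp.

* **(G1)** For fixed $r$, all but $o(N)$ arcs have a tree as their $r$-neighborhood [16].
* **(G2)** The graph Laplacian has a spectral gap bounded away from zero [17]. Hence every vector $\mathbf b$ with zero sum equals $\mathbf H\mathbf w$ for some $\mathbf w$ with $\|\mathbf w\|_2\le C\|\mathbf b\|_2$.
* **(G3)** For each $\delta>0$ there is $\tau>0$ such that every set $T$ of at most $\tau M$ vertices has at least $(d-2-\delta)|T|$ neighbors outside $T$ [18, Theorem 4.16].

Consider a square-integrable function of the data within a fixed distance of an arc or vertex. By (G1) and Chebyshev's inequality, its average over $G$ converges in probability to its expectation on the infinite $d$-regular tree. We call this the law of large numbers.

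Let $\mathbf z$ change by at most one along each edge. For $j\ge1$, let $I_j$ be the closed interval from the $\lceil Mq^{-j}\rceil$-th smallest value of $\mathbf z$ to the $\lceil Mq^{-j}\rceil$-th largest. Put $I_0=\emptyset$. These intervals increase with $j$. For $j\ge1$, at most $Mq^{-j}$ vertices lie on either side of $I_j$.

**Proposition 1.** *Whp, for every such $\mathbf z$ and every $j$, the length of $I_j$ is at most $W_j:=1.02\,j+C$.*

**Proposition 2.** *Whp, every $\hat{\mathbf x}$ that admits a potential as in (2) satisfies $\|\hat{\mathbf x}\|_{(5/2)}\le C\|\mathbf H\hat{\mathbf x}\|_{(20)}$.*

The proofs are in Appendices A and B. Suppose that $\|\mathbf H\hat{\mathbf x}\|_{(20)}\le C$, as holds whp for (BP). Then whp $\|\mathbf u\|_{(5/2)}\le C$, and Hölder's inequality gives

$$
\|g\|_{(2)}^2\le C\|g\|_{(1)}^{1/3}\qquad\text{whenever }0\le g\le f. \tag{4}
$$

## 4 Main Results

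The parameter $\Lambda$ increases with $\rho$ and equals one at

$$
\rho_c=1-\sqrt{1-q^{-2}}.
$$

Set

$$
A_d=\frac{\pi\,\log\big(q+\sqrt{q^2-1}\big)}{\sqrt{2q\sqrt{q^2-1}}}.
$$

For example, $d=3$ gives $\alpha=2/3$, $\rho_c\approx0.134$ and $A_3\approx1.57$.

**Theorem 1 (Essential singularity).** *Assume (A) and consider (BP).*

*(a) If $\rho\le\rho_c$, then $\mathrm{MSE}\to0$ in probability. If $\rho>\rho_c$, then whp the MSE is at least a positive constant.*

*(b) There are $\varepsilon_0,C>0$, depending only on $d$ and $\pi_0$, such that for $\rho=\rho_c+\varepsilon$ with $0<\varepsilon<\varepsilon_0$, whp*

$$
\varepsilon^{C}e^{-A_d/\sqrt\varepsilon}\ \le\ \mathrm{MSE}\ \le\ \varepsilon^{-C}e^{-A_d/\sqrt\varepsilon}.
$$

**Theorem 2 (Response on the critical line).** *Assume (A), let $\rho=\rho_c$, and consider (BP$_\lambda$). There are $\lambda_0,C>0$, depending only on $d$ and $\pi_0$, such that for $0<\lambda<\lambda_0$ and $0\le\sigma\le\lambda$, whp*

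$$
\mathrm{MSE}\le\lambda^2\big(\log(1/\lambda)\big)^C.
$$

The next elementary bounds show that the powers in Theorem 2 are the best possible.

**Proposition 3 (Limits for every matrix).** *Let $\mathbf H$ be any matrix that is independent of the signal and noise and has operator norm at most $\Gamma$. There is $c>0$, depending only on $\Gamma,\rho,\pi_0$, with the following properties.*

*(a) If $\sigma=0$ and $0<\lambda\le1$, then whp every solution of (BP$_\lambda$) has $\mathrm{MSE}\ge c\lambda^2$.*

*(b) If $\pi_0$ has a density and $\sigma\le c$, then every estimator has $\mathrm{MSE}\ge c\sigma^2$ with probability at least $c$.*

Our matrices have norm at most $\sqrt{2d}$, so Proposition 3 applies to them. Table 1 compares the ensembles.

**Table 1.** Scaling of the MSE. The two Gaussian columns are the mean-field results of [1], where $\varepsilon=\alpha_c-\alpha$ and the noise row is for $\lambda\to0$. In the last column $\varepsilon=\rho-\rho_c$.

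| Perturbation | Gaussian, power-law $\pi_0$ | Gaussian, gapped $\pi_0$ | Graph, any $\pi_0$ satisfying (A) |
|---|---|---|---|
| distance $\varepsilon$ | $\varepsilon^{2/(1+\gamma)}$ | $1/\log(1/\varepsilon)$ | $e^{-A_d/\sqrt\varepsilon+O(\log(1/\varepsilon))}$ |
| penalty $\lambda$, no noise | $\lambda^{4/(3+\gamma)}$ | $1/\log(1/\lambda)$ | $\lambda^{2+o(1)}$ |
| noise $\sigma$ | $\sigma^{4/(3+\gamma)}$ | $1/\log(1/\sigma)$ | at most $\sigma^{2-o(1)}$, with $\lambda=\sigma$ |

**Remark.** The following picture guides the proof. Pushing flow around a cycle lowers the $\ell_1$ norm if most of its arcs are negative. Partial sums of the signs along walks form a branching random walk. The expected number of its particles that stay in a strip of width $L$ grows by the factor $\Lambda\cos(\pi/L)$ per step. For $\Lambda>1$, the narrowest strip that supports growth has width

$$
\ell=\frac{\pi}{\arccos(1/\Lambda)}. \tag{5}
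$$

A fraction of about $\kappa^{-\ell}$ of the arcs begin a descent across this strip, and these descents limit the error.

## 5 Critical Behavior

### 5.1 A local certificate

Let $L$ be large and suppose that

$$
\Lambda\cos\frac{\pi}{L+4}\le1-2L^{-3}. \tag{6}
$$

Choose $\eta=cL^{-3}$ with $\kappa^\eta(1+\eta)\le1+L^{-3}$, and put $n=\lceil L^4\log\kappa\rceil$.

Let $x\ge0$. We say that an arc $a$ *survives from $x$* if there is a walk $a=a_1\to\cdots\to a_n$ along which

$$
X_k=x+\sum_{i\le k}\big(\eta-s(a_i)\big),\qquad k\ge1,
$$

stays positive until it first exceeds $L$, or up to $k=n$ if it never does.

**Lemma 4.** *On the tree, an arc survives from $x$ with probability at most $CL\kappa^{x-L}$.*

*Proof.* We may assume $x\le L$. Put $\omega=\pi/(L+4)$ and $\varphi(x)=\kappa^x\sin(\omega(x+1))$. This function is nonnegative on $[-1,L+3]$ and is at least $\kappa^x\sin\omega$ on $[0,L+2]$. For $x\in[0,L]$, equation (1) and concavity of the sine give

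$$
\begin{aligned}
q\,\mathbb E\,\varphi(x+\eta-s)&=\Lambda\kappa^{\eta}\cos\omega\cdot\kappa^x\sin(\omega(x+1+\eta))\\
&\le\Lambda\kappa^\eta(1+\eta)\cos\omega\cdot\varphi(x)\le(1-L^{-3})\varphi(x).
\end{aligned}
$$

Let $Z_k$ be the sum of $\varphi(X_k)$ over the walks of length $k$ from $a$ that have stayed in $(0,L]$, with $Z_0=\varphi(x)$. Let $E_k$ be the same sum over the walks that first leave $(0,L]$ at step $k$, and do so upwards. Then

$$
\mathbb E(Z_{k+1}+E_{k+1})\le(1-L^{-3})\,\mathbb EZ_k.
$$

Hence $\sum_k\mathbb EE_k\le\kappa^x$ and $\mathbb EZ_n\le\kappa^{x-L}$. Survival implies $\sum_kE_k\ge\kappa^L\sin\omega$ or $Z_n\ge\sin\omega$. Markov's inequality finishes the proof. ∎

Let $B$ be the set of arcs of $G$ that survive from $0$. All of them are negative. By the law of large numbers, whp

$$
|B|\le CL\kappa^{-L}N,\qquad \mathrm{cap}(B):=\sum_{a\in B}|x_0(a)|\le CL\kappa^{-L}N. \tag{7}
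$$

Let $n_B(P)$ be the number of cheap steps of $P$ on arcs of $B$. Then $\sum_P\mathrm{wt}(P)\,n_B(P)\le\mathrm{cap}(B)$.

**Lemma 5.** *Every path in the decomposition satisfies*

$$
\eta|P|\le\mathrm{pr}(P)+2n_B(P)+L.
$$

*For cycles, the term $L$ can be omitted.*

*Proof.* Define $D_0\equiv L$ and

$$
D_{k+1}(a)=\min\Big\{L,\ \max\big\{0,\ \eta-s(a)+\max_{b:\,a\to b}D_k(b)\big\}\Big\}.
$$

The recursion is monotone, so $D_{k+1}\le D_k$.

Suppose that $\eta-s(a)+D_n(b)>L$ for some $a\to b$. We claim that $a\in B$. Start a walk with $a_1=a$, $a_2=b$ and $x=0$, and maintain the inequality

$$
X_k+D_{n+1-k}(a_{k+1})>L.
$$

It implies $X_k>0$. If $X_k\le L$ and $k<n$, then $D_{n+1-k}(a_{k+1})>0$. The recursion then supplies an arc $a_{k+2}$ for which the inequality holds at $k+1$. This proves the claim.

It follows that for all $a\to b$,

$$
D_n(a)\ge D_{n+1}(a)\ge\eta-s(a)+D_n(b)-(1+\eta)\mathbf 1_B(a).
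$$

Let $P$ have $m$ steps in $B$. Summing along $P$ gives

$$
\sum_{a\in P}s(a)\ge\eta|P|-2m-L,
$$

without the last term if $P$ is a cycle. Each of the $m-n_B(P)$ steps in $B$ that are not cheap has price $s(a)+2$. So $\mathrm{pr}(P)\ge\sum_{a\in P}s(a)+2(m-n_B(P))$, and the lemma follows. ∎

For (BP), let $\Delta=\|\mathbf x_0\|_1-\|\hat{\mathbf x}\|_1$. We sum Lemma 5 over the cycles with their weights. This gives

$$
\eta\|\mathbf u\|_1+\Delta\le2\sum_{a\in B}\min\big(f(a),|x_0(a)|\big).
$$

Since $\Delta\ge0$, we obtain whp

$$
\|\mathbf u\|_{(1)}\le CL^4\kappa^{-L},\qquad \Delta\le2|B|^{1/2}\|\mathbf u\|_2. \tag{8}
$$

If $\rho\le\rho_c$, then (6) holds for all large $L$. Equations (8) and (4) now show that $\mathrm{MSE}\to0$. This is the first half of Theorem 1(a).

### 5.2 Beyond the threshold: the lower bound

To bound the error from below, we construct a feasible vector whose norm is smaller than that of $\mathbf x_0$.

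**Lemma 6.** *Let $K$ be a large integer and $\beta=K^{-3}$. Suppose that*

$$
\mu:=qp\beta+\Lambda\sqrt{1-\beta}\,\cos\frac{\pi}{K+1}\ \ge\ 1+K^{-3}. \tag{9}
$$

*Then whp $\Delta\ge K^{-C}\kappa^{-K}N$.*

*Proof.* **Step 1: two martingales.** Mark each arc independently with probability $\beta$. Let $h(a)=0$ if $a$ is negative and marked, and let $h(a)=s(a)$ otherwise. We think of $h(a)$ as a change of level, with levels restricted to $\{1,\dots,K\}$.

The matrix $Q_{kk'}=q\,\mathbb P(h=k'-k)$ has the form

$$
Q_{kk'}=\kappa_1^{k'-k}S_{kk'},\qquad \kappa_1=\kappa/\sqrt{1-\beta}.
$$

Here $S$ is symmetric and tridiagonal, with diagonal entries $qp\beta$ and off-diagonal entries $\Lambda\sqrt{1-\beta}/2$. Its largest eigenvalue is $\mu$, so $0\le(S^i)_{kk'}\le\mu^i$. Let $\psi$ be the corresponding positive unit eigenvector.

Define $F_0^\pm(a,k)=\kappa_1^{\mp k}\psi_k$ and

$$
F^+_{m+1}(a,k)=\frac1\mu\sum_{b:\,a\to b}F_m^+(b,k+h(b)),\qquad
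F^-_{m+1}(a,k)=\frac1\mu\sum_{b:\,b\to a}F_m^-(b,k-h(b)).
$$

All these quantities are set to zero at levels outside $\{1,\dots,K\}$. On the tree they are martingales in $m$, with means $\kappa_1^{\mp k}\psi_k$.

The $q$ summands in each recursion are independent. Therefore

$$
\mathbb EF^+_{m+1}(a,k)^2\le\kappa_1^{-2k}+\mu^{-2}\sum_{k'}Q_{kk'}\,\mathbb EF_m^+(a,k')^2.
$$

The same holds for $F^-$, with $\kappa_1^{2k}$ and the transpose of $Q$. Iterating and using $\sum_i\mu^{-i}\le2K^3$ gives

$$
\begin{aligned}
\mathbb EF_m^+(a,k)^2&\le\sum_{i\ge0}\mu^{-i}\sum_{k'}\kappa_1^{k'-k}\kappa_1^{-2k'}\le2K^4\kappa_1^{-k},\\
\mathbb EF_m^-(a,k)^2&\le\sum_{i\ge0}\mu^{-i}\sum_{k'}\kappa_1^{k-k'}\kappa_1^{2k'}\le2K^4\kappa_1^{k+K}.
\end{aligned}
$$

In particular, both martingales converge in $L^2$.

**Step 2: a flow of negative price.** Put

$$
g_m(a)=\sum_kF_m^-(a,k)\,F_m^+(a,k+h(a)).
$$

On the tree, the two factors are independent of each other and of the sign and mark of $a$. Hence

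$$
\mathbb Eg_m=\mu/q\le2,\qquad \mathbb Eg_m^2\le V:=CK^{10}\kappa^K.
$$

Symmetry of $S$ gives

$$
\mathbb E[h(a)g_m(a)]=q^{-1}\sum_{k,k'}(k'-k)\psi_kS_{kk'}\psi_{k'}=0.
$$

Since $s=h-\mathbf 1\{\text{negative and marked}\}$, we conclude that $\mathbb E[s(a)g_m(a)]=-p\beta$.

Send flow $tg_m(a)$ along every arc of $G$, and let $\mathbf v$ be the resulting net vector. By the triangle inequality,

$$
\|\mathbf x_0+\mathbf v\|_1-\|\mathbf x_0\|_1\le\sum_a\Big[t\,s(a)g_m(a)+2\,\mathbf 1_{\{s(a)=-1\}}\big(tg_m(a)-|x_0(a)|\big)_+\Big].
$$

For any $x_*>0$ we have $(tg-|x|)_+\le tg\,\mathbf 1_{\{|x|\le x_*\}}+t^2g^2/x_*$. The flow $g_m$ depends only on signs and marks. So the tree expectation of a summand is at most

$$
-tp\beta+4t\,\pi_0([-x_*,x_*])+2t^2V/x_*.
$$

By (A), we can choose $x_*=K^{-C}$ with $\pi_0([-x_*,x_*])\le p\beta/16$. Take $t=p\beta x_*/(8V)$, which does not depend on $m$. The expectation is then at most $-tp\beta/2$. There are $2N$ arcs, so whp

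$$
\|\mathbf x_0+\mathbf v\|_1\le\|\mathbf x_0\|_1-\tfrac34tp\beta N.
$$

**Step 3: restoring the constraint.** By the recursions, the net inflow of $g_m$ at a vertex is

$$
\frac1\mu\sum_{a\to b}\sum_{k=1}^K\Big[F^-_m(a,k-h(a))F^+_{m-1}(b,k+h(b))-F^-_{m-1}(a,k-h(a))F^+_m(b,k+h(b))\Big],
$$

where $a\to b$ ranges over the pairs of arcs through that vertex. On the tree this tends to zero in $L^2$, because the forward and backward martingales are independent and converge in $L^2$.

Thus whp $\|\mathbf H\mathbf v\|_2\le\delta_m\sqrt N$, where $\delta_m\to0$. By (G2), there is $\mathbf w$ with $\mathbf H\mathbf w=-\mathbf H\mathbf v$ and $\|\mathbf w\|_1\le C\delta_mN$. Fix $m$ so large that $C\delta_m\le tp\beta/4$. The vector $\mathbf x_0+\mathbf v+\mathbf w$ is feasible, and so $\Delta\ge tp\beta N/2$. ∎

If $\rho>\rho_c$, then (9) holds for large $K$. Since $\|\mathbf u\|_1\ge\Delta$, this completes Theorem 1(a).

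Now let $\rho=\rho_c+\varepsilon$ with $\varepsilon$ small, and define $\ell$ by (5). We have $(\log\cos x)'=-\tan x\le-x$, and therefore

$$
\Lambda\cos\frac{\pi}{\ell-1}\le e^{-\pi^2/\ell^3},\qquad \Lambda\cos\frac{\pi}{\ell+1}\ge1+\frac{\pi^2}{(\ell+1)^3}.
$$

So (6) holds with $L=\ell-5$, and (9) holds with $K=\lceil\ell\rceil$. Combining (7), (8) and Lemma 6 gives, whp,

$$
\mathrm{MSE}\ge\frac{\Delta^2}{4|B|N}\ge\ell^{-C}\kappa^{-\ell}. \tag{10}
$$

### 5.3 Beyond the threshold: the upper bound

We keep $L=\ell-5$. At $\rho_c$ we have $\kappa=q+\sqrt{q^2-1}$, so for small $\varepsilon$ and every $q\ge2$,

$$
q\le\kappa\le q^{1.95}. \tag{11}
$$

Equation (8) already gives the right bound on the $\ell_1$ error. It remains to show that the error flow does not concentrate.

Call an arc *rising* if $z(a^+)-z(a^-)=1$. By (3), an arc that carries error flow and is not rising must be negative and satisfy $f(a)\le|x_0(a)|$.

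**Step 1: little flow visits extreme levels.** Let $U$ be the set of vertices above $I_j$, and let $\mathrm{cap}(U)$ be the sum of $|x_{0e}|$ over the edges that meet $U$.

Non-rising arcs into $U$ carry total flow at most $\mathrm{cap}(U)$. For each integer $t$, the flow that rises from level $t-1$ to level $t$ equals the flow that descends from $t$ to $t-1$, because $f$ is a circulation. The descending flow is at most the sum of $|x_{0e}|$ over the edges between these two levels. Summing over the levels in $U$ shows that rising arcs into $U$ also carry at most $\mathrm{cap}(U)$.

The total flow through the vertices of $U$ is therefore at most $2\,\mathrm{cap}(U)$. The same argument applies below $I_j$.

Put $J=\lceil6L\rceil$. By (A) and the law of large numbers, whp, for all $j\le J$,

$$
\mathrm{cap}(U)\le CL\,d|U|+\sum_e(|x_{0e}|-CL)_+\le C'Lq^{-j}N.
$$

For a cycle through $a$, define its *window at $a$* as its vertices within $2n$ steps of $a$ in either direction. For $1\le j\le J$, let $f_j(a)$ be the total weight of the cycles through $a$ whose window has all its $z$-values in $I_j$, but not all in $I_{j-1}$. Let $f_\infty=f-\sum_{j\le J}f_j$.

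Each vertex of a cycle belongs to at most $4n+2$ of its windows. Hence

$$
\|f_j\|_{(1)}\le L^Cq^{-j}\quad(2\le j\le J),\qquad \|f_\infty\|_{(1)}\le L^Cq^{-6L}. \tag{12}
$$

By (4) and (11), $\|f_\infty\|_{(2)}^2\le L^C\kappa^{-L}$.

**Step 2: a local bound on $f_j$.** Fix $j\le J$. Put $w=\lceil W_j/2\rceil$ and $\nu=\max(1,q^{w-L})$. Note that $w\le n$. By Proposition 1, every arc $a$ satisfies

$$
z(a^+)\ge\max I_j-w\qquad\text{or}\qquad z(a^-)\le\min I_j+w.
$$

Consider the first case, and follow a cycle counted in $f_j(a)$ forward from $a$. After $k\le w$ rising arcs it reaches a non-rising arc $b$. During the next $n$ steps, starting with $b$, the potential exceeds $z(b^-)$ by at most $w-k$. By (3), the partial sums of the signs are also at most $w-k$. So $b$ survives from $w-k+1$.

The total flow through $b$ is at most $|x_0(b)|$. Therefore

$$
f_j(a)\le\sum_{k=0}^wY_k^+(a).
$$

Here $Y_k^+(a)$ is the sum of $|x_0(b)|$ over the negative arcs $b$ that lie $k+1$ steps ahead of $a$ and survive from $w-k+1$. In the second case we follow the cycle backward. This gives the same bound with variables $Y_k^-(a)$, which have the same law on the tree. None of these variables depends on the minimizer.

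On the tree, $Y_k^\pm(a)$ is a sum of $q^{k+1}$ independent terms. By Lemma 4 and (11), each term is nonzero with probability at most

$$
\min(1,CL\kappa^{w-k-L})\le CLq^{w-k-L}.
$$

Assumption (A) then gives $\mathbb E\exp(cY_k^\pm)\le\exp(CL\nu)$. Taking $T=C_1L\nu$ with $C_1$ large, we obtain

$$
\mathbb E\big[(Y_k^\pm)^2\,\mathbf 1\{Y_k^\pm>T\}\big]\le\kappa^{-L}.
$$

Let $R(a)=\sum_{k,\pm}Y_k^\pm\mathbf 1\{Y_k^\pm>T\}$. Since $f_j\le(w+1)T+R$, we have

$$
f_j^2\le2(w+1)Tf_j+4R^2.
$$

The law of large numbers now yields, whp,

$$
\|f_j\|_{(2)}^2\le L^C\big(\nu\|f_j\|_{(1)}+\kappa^{-L}\big). \tag{13}
$$

**Step 3: summation.** If $w\le L$, then $\nu=1$, and (8) bounds the right side of (13) by $L^C\kappa^{-L}$.

If $w>L$, we use $j\ge1.95\,w-C$. Equations (12) and (11) give

$$
\nu\|f_j\|_{(1)}\le L^Cq^{w-L-1.95w}\le L^Cq^{-1.95L}\le L^C\kappa^{-L}.
$$

Adding the $J+1$ pieces, we conclude that whp

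$$
\mathrm{MSE}\le\ell^C\kappa^{-\ell}. \tag{14}
$$

Finally, $\Lambda=1+q\sqrt{q^2-1}\,\varepsilon+O(\varepsilon^2)$, so

$$
\arccos(1/\Lambda)=\big(2q\sqrt{q^2-1}\,\varepsilon\big)^{1/2}(1+O(\varepsilon)).
$$

Also $\log\kappa=\log(q+\sqrt{q^2-1})+O(\varepsilon)$. Hence $\ell\log\kappa=A_d/\sqrt\varepsilon+O(\sqrt\varepsilon)$, and (10) and (14) prove Theorem 1(b). ∎

### 5.4 Noise and regularization on the critical line

We prove Theorem 2. Now $\Lambda=1$. Put $\boldsymbol\xi=\boldsymbol\zeta/\lambda$, whose entries are Gaussian with variance at most one. Then

$$
\mathbf H\mathbf u=\lambda(\boldsymbol\xi-\mathbf z). \tag{15}
$$

The left side sums to zero, so $\mathbf z$ and $\boldsymbol\xi$ have the same mean, which tends to zero in probability. By Proposition 1, the values of $\mathbf z$ have exponential tails about their median. The median is therefore bounded, and whp

$$
\frac1M\sum_ie^{c(|z_i|+|\xi_i|)}\le C. \tag{16}
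$$

In particular $\|\mathbf H\hat{\mathbf x}\|_{(20)}\le C$, so (4) is available.

Take $L=C_2\log(1/\lambda)$, with $C_2$ a large constant. Condition (6) holds when $\lambda$ is small. Call a vertex *tame* if $|z_i|+|\xi_i|\le L$. Call a path *regular* if both its ends are tame and $n_B(P)=0$. Write $f=f_{\rm reg}+f_{\rm irr}$, where $f_{\rm irr}$ consists of the other paths and all cycles.

**The irregular part.** By (3), the price of a path is at most the sum of $|z|$ at its two ends. The total weight of the irregular paths is at most

$$
\mathrm{cap}(B)+\sum_{i\text{ not tame}}|(\mathbf H\mathbf u)_i|.
$$

Lemma 5 therefore gives

$$
\eta\|f_{\rm irr}\|_1\le(3L+2)\,\mathrm{cap}(B)+\sum_{i\text{ not tame}}|(\mathbf H\mathbf u)_i|\,(3L+|z_i|).
$$

By (7), (15) and (16), $\|f_{\rm irr}\|_{(1)}\le L^Ce^{-cL}$, which is at most $\lambda^6$ if $C_2$ is large. Then (4) gives $\|f_{\rm irr}\|_{(2)}^2\le C\lambda^2$.

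**The regular part.** By Lemma 5, a regular path has length at most $n'=\lceil3L/\eta\rceil$. By (15), it starts at a vertex $i$ with $z_i>\xi_i$ and ends at a vertex $k$ with $z_k<\xi_k$. So (3) implies

$$
\sum_{b\in P}s(b)\le z_k-z_i<\xi_k-\xi_i.
$$

For an arc $a$ on $P$, define the integers

$$
m=\Big\lfloor\xi_i+\sum_{b\text{ before }a}s(b)\Big\rfloor,\qquad m'=\Big\lfloor-\xi_k+\sum_{b\text{ after }a}s(b)\Big\rfloor.
$$

They satisfy $m+m'\le0$ and $|m|,|m'|\le n'+L+1$.

Let $U_m^-(a)$ count all walks of length $0,\dots,n'$ leading into $a$ for which the first expression equals $m$. Define $U^+_{m'}(a)$ in the same way for walks leading out of $a$. A tame vertex emits or absorbs flow at most $\lambda L$. Hence

$$
f_{\rm reg}(a)\le\lambda L\sum_{m,m'}\min\big(U_m^-(a),U_{m'}^+(a)\big),
$$

where the sum is over the at most $L^C$ pairs allowed above.

On the tree, the expected sum of $\kappa^{-\sum s(b)}$ over the walks of length $r$ on one side of $a$ is $\Lambda^r=1$, by (1). Therefore

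$$
\mathbb EU_m^\pm\le(n'+1)\,\kappa^{m+1}\,\mathbb E\kappa^{\pm\xi}\le Cn'\kappa^m.
$$

The two sides of $a$ are independent, so

$$
\mathbb E\min(U_m^-,U_{m'}^+)^2\le\mathbb EU_m^-\,\mathbb EU_{m'}^+\le Cn'^2\kappa^{m+m'}\le Cn'^2.
$$

By the law of large numbers, whp $\|f_{\rm reg}\|_{(2)}^2\le\lambda^2L^C$. Together with the bound on the irregular part, this proves Theorem 2. ∎

### 5.5 Limits valid for every matrix

We prove Proposition 3.

For (a), fix $t>0$ such that whp at least $\rho N/2$ entries satisfy $|x_{0e}|\ge t$. For each such entry there are two possibilities. Either $\hat x_e=0$, and then $|u_e|\ge t$. Or $\hat x_e\neq0$, and then optimality gives $|(\mathbf H^T\mathbf H\mathbf u)_e|=\lambda$. Consequently

$$
\rho N/2\le\|\mathbf u\|_2^2\,(t^{-2}+\Gamma^4\lambda^{-2}),
$$

which proves (a).

For (b), reveal all entries of $\mathbf x_0$ except $x_{0e}$. What remains is an observation of $x_{0e}$ in Gaussian noise of standard deviation at least $r=\sigma/\Gamma$. The laws of this observation for the values $x$ and $x+r$ have overlap bounded below by an absolute constant. Any estimate is at distance at least $r/2$ from one of these two values. Writing $\pi_0(x)$ for the density, we get

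$$
\mathbb P(|u_e|\ge r/2)\ge c\rho\int\min\big(\pi_0(x),\pi_0(x+r)\big)\,dx.
$$

The integral tends to one as $r\to0$. So for small $\sigma$, the fraction of entries with $|u_e|\ge r/2$ has expectation at least some $c_1>0$. This fraction is at least $c_1/2$ with probability at least $c_1/2$, which proves (b). ∎

## 6 Conclusion and Summary

The universality class of Basis Pursuit depends on the measurement ensemble. For incidence matrices of random regular graphs and signals satisfying (A), the error past the threshold is smaller than every power of the distance to it. The constant in the essential singularity does not depend on the law of the nonzero entries. On the threshold, the exponents for the penalty and for noise with $\lambda=\sigma$ reach the limits of Proposition 3.

The improvement concerns the exponents only. The threshold is lower than for Gaussian matrices: at $\alpha=2/3$ it is about $0.134$, against about $0.32$. We have not determined the polynomial prefactor in Theorem 1 or the logarithmic factor in Theorem 2. Our noise bound does not cover $\lambda<\sigma$.

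## Appendix A. Proof of Proposition 1

We show that whp, for every $k\ge1$, any two sets of $k$ vertices are at distance at most $1.02\log_q(M/k)+C$. The proposition follows by taking the $k=\lceil Mq^{-j}\rceil$ lowest and highest vertices, since $\mathbf z$ changes by at most one along an edge. The argument extends the usual bound on the diameter [19], which is the case $k=1$.

Fix $\delta\in(0,1/2)$ so small that

$$
(1+2\delta)\frac{\log q}{\log(q-\delta)}\le1.02.
$$

Put $t=M/k$. By passing to subsets, it suffices to treat $t\ge t_0$ for a large constant $t_0$. Let $r$ be the least integer with $(q-\delta)^r\ge t^{1/2+\delta}$, and put $m=kt^{1/2+\delta}$. Then $2r+1\le1.02\log_qt+3$.

Let $T,T'$ have $k$ vertices each, and let $T_r,T_r'$ be their $r$-neighborhoods. These have at most $3kq^r\le Ckt^{0.51}\le\tau M$ vertices. Under (G3), each therefore has at least $m$ vertices and at least $m/2$ edges leaving it.

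Work in the configuration model [16]. Reveal all pairs of half-edges that involve a vertex at distance less than $r$ from $T\cup T'$. Suppose that the expansion property in (G3) holds and that $\mathrm{dist}(T,T')>2r+1$. Then $T_r$ and $T'_r$ are disjoint, each has at least $m/2$ unrevealed half-edges, and none of these half-edges join the two sets.

Pair the unrevealed half-edges of $T_r$ one at a time. This takes at least $m/4$ steps. As long as $T'_r$ has not been hit, each step hits it with probability at least $m/(2dM)$. The event just described therefore has probability at most

$$
\exp\Big(-\frac{m^2}{8dM}\Big)=\exp\Big(-\frac{kt^{2\delta}}{8d}\Big).
$$

There are at most $(et)^{2k}$ pairs $T,T'$. For large $t_0$, a union bound over these pairs and over $k$ gives

$$
\sum_k\exp\Big(-\frac{kt^{2\delta}}{16d}\Big)\le M\exp\Big(-\frac{M^{2\delta}}{16d}\Big)\to0.
$$

The configuration is simple with probability bounded away from zero, so this bound transfers to $G$, where (G3) holds whp. ∎

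## Appendix B. Proof of Proposition 2

Put $\mathbf b=\mathbf H\hat{\mathbf x}$. By (2), the potential rises by one along every arc with $\hat x(a)>0$. So $\hat{\mathbf x}$ decomposes into paths, with no cycles, and the total weight of the paths with an endpoint at $i$ is $|b_i|$.

Let $g_j$ be the flow formed by the paths for which $j$ is the least index such that both ends have potential in $I_j$. By Proposition 1, these paths have length at most $W_j$. Each has an end among the at most $2Mq^{1-j}$ vertices outside $I_{j-1}$. Hölder's inequality gives

$$
\|g_j\|_{(1)}\le Cj\,q^{-19j/20}\,\|\mathbf b\|_{(20)}.
$$

Each of these paths through an arc $a$ has an end within distance $W_j/2$ of $a$. Hence $g_j(a)$ is at most the sum of $|b_i|$ over that neighborhood. This summation operator has row and column sums at most $Cq^{0.51j}$, so

$$
\|g_j\|_{(20)}\le Cq^{0.51j}\,\|\mathbf b\|_{(20)}.
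$$

Interpolating between the two bounds,

$$
\|g_j\|_{(5/2)}\le\|g_j\|_{(1)}^{7/19}\,\|g_j\|_{(20)}^{12/19}\le Cj\,q^{-0.02j}\,\|\mathbf b\|_{(20)}.
$$

Summing over $j$ completes the proof. ∎
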